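# Point-Based POMDP Algorithms: A Short Proof of the Discounted Reachability Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Simmons bound the error of point-based value iteration when samples thin out with distance from the initial belief. Their proof rests on a contraction theorem in a weighted max-norm. We derive the bound from a single telescoping sum, by following an optimal plan and varying the time at which control passes to the algorithm. The argument needs no contraction theorem and no error recursion. It improves the constant to the best possible one and also yields a bound in terms of discounted occupancy. The weight in the printed theorem is inverted relative to its description in the text. We prove the theorem as described, and show that the printed version is false.

## 1 INTRODUCTION

In a partially observable Markov decision process (POMDP), an agent must plan over beliefs about a hidden state. Point-based algorithms make this affordable by updating the value function only at a finite set $\mathcal B$ of beliefs. The basic theoretical question is how much value this restriction loses.

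When $\mathcal B$ covers the reachable beliefs evenly, the loss is at most proportional to the sample spacing [Pineau et al., 2003, Pineau et al., 2006]. Theorem 3 of [Smith and Simmons, 2005] extends this guarantee to spacings that grow with depth in the search tree. Their proof, the simplest we know of, has three stages. It shows that the Bellman update contracts a weighted max-norm, bounds the error of one point-based update in that norm, and combines these facts into a recursion through the triangle inequality. The last two stages are adapted from Pineau et al.

This paper gives a direct proof. An agent follows an optimal plan for $k$ steps and then switches to a plan stored by the algorithm. Never switching earns the exact value, and switching immediately earns the point-based value. The cost of switching one step earlier is controlled by the distance from the current belief to $\mathcal B$. Adding these costs proves the theorem.

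The proof is complete by the end of §3.1. The later sections derive regret bounds, examine the printed form of the theorem, and show that our constant cannot be reduced.

## 2 POMDP BACKGROUND

A POMDP has finite sets of states, actions and observations, a reward $R(s,a)\in[R_{\min},R_{\max}]$, a discount $0<\gamma<1$, and an initial belief $b_0$. Its dynamics are given by $\Pr(s',z\mid s,a)$. We write $R(b,a)=\sum_s b(s)R(s,a)$. When $\Pr(z\mid b,a)>0$, we write $\tau(b,a,z)$ for the belief that follows $b$ after action $a$ and observation $z$. The beliefs reachable from $b_0$ by such transitions form the set $\bar\Delta$.

Exact value iteration starts from a constant $V_0=v_0$ and sets

$$V_t(b)=\max_a Q_a^{V_{t-1}}(b),\qquad Q_a^V(b)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,V(\tau(b,a,z)). \tag{1}$$

Smith and Simmons take $v_0=R_{\min}$, but any constant will do.

We use the standard description of $V_t$ by plans [Sondik, 1971]. The only $0$-step plan stops and collects $v_0$. A $t$-step plan $\alpha=(a,(\alpha_z)_z)$ takes action $a$ and, on observing $z$, continues with the $(t-1)$-step plan $\alpha_z$. We also write $\alpha$ for the vector of the plan's expected discounted returns from each state, so that

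$$\alpha\cdot b=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\;\alpha_z\cdot\tau(b,a,z). \tag{2}$$

Each $\alpha_z$ can be optimized separately in (2). Comparing with (1) shows that $V_t(b)$ is the largest value at $b$ of a $t$-step plan.

Two plans of the same length have the same terminal payment, and their rewards at each step differ by at most $R_{\max}-R_{\min}$. Therefore

$$\|\alpha-\beta\|_\infty\le D,\qquad\text{where } D=\frac{R_{\max}-R_{\min}}{1-\gamma}. \tag{3}$$

## 3 POINT-BASED VALUE ITERATION

Fix a finite nonempty set $\mathcal B$ of sample beliefs. After $t$ updates the algorithm holds a set $\Gamma_t$ of $t$-step plans, and its value function is $V_t^{\mathcal B}(b)=\max_{\beta\in\Gamma_t}\beta\cdot b$. The set $\Gamma_0$ consists of the $0$-step plan, and Alg. 1 produces the rest.

---

**Algorithm 1.** Update $t$.

1. Call a plan a *candidate* if it consists of one action followed, for each observation, by a member of $\Gamma_{t-1}$.
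2. For each $c\in\mathcal B$, store in $\Gamma_t$ a candidate whose value at $c$ is largest.

---

This is the algorithm analyzed by Smith and Simmons. Their operation $\mathrm{backup}(\Gamma_{t-1},c)$ carries out step 2 by maximizing (2), first over each $\alpha_z$ and then over $a$. Ties may be broken arbitrarily.

### 3.1 THE ERROR BOUND

Our argument combines two known ideas. Inequality (7) below is the one in Lemma 1 of [Pineau et al., 2003]. Comparing two policies one time step at a time underlies the performance difference lemma [Kakade and Langford, 2002] and the analysis of policy search by dynamic programming [Bagnell et al., 2003]. Related trajectory-wise estimates for approximate value iteration appear in [Munos, 2007]. Our contribution is to observe that this comparison makes the weighted contraction theory unnecessary.

The *discounted reachability* of $b\in\bar\Delta$ is $\rho(b)=\gamma^L$, where $L$ is the least number of transitions leading from $b_0$ to $b$. For $0\le p<1$, define the distance to the samples and the weighted sample spacing by

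$$d(b)=\min_{c\in\mathcal B}\|b-c\|_1,\qquad \delta_p(\mathcal B)=\sup_{b\in\bar\Delta}\rho^p(b)\,d(b). \tag{4}$$

The factor $\rho^p$ tolerates larger gaps and larger errors at deep beliefs, which is the purpose Smith and Simmons state for it. Their displayed formulas divide by $\rho^p$ instead; we treat that version in §4.1.

**Theorem 1.** *For every $t\ge0$ and $b\in\bar\Delta$,*

$$0\le\rho^p(b)\bigl(V_t(b)-V_t^{\mathcal B}(b)\bigr)\le\frac{(R_{\max}-R_{\min})\,\delta_p(\mathcal B)}{(1-\gamma)(1-\gamma^{1-p})}. \tag{5}$$

*Proof.* Let $\pi$ be a $t$-step plan that is optimal at $b$, and let $x_0=b,x_1,\dots,x_t$ be the random beliefs it visits. For $0\le k\le t$, let $J_k$ be the value at $b$ of the following plan: *follow $\pi$ for $k$ steps, then switch to the member of $\Gamma_{t-k}$ that is best at $x_k$.* Then

$$J_0=V_t^{\mathcal B}(b)\le V_t(b)=J_t. \tag{6}$$

The plans for $k$ and $k+1$ share their first $k$ steps, so condition on the observations in those steps. From $x_k$ onward, the plan for $k+1$ takes one action and then runs a member of $\Gamma_{t-k-1}$. In other words, it runs a candidate $\alpha$ of update $t-k$. The plan for $k$ does at least as well from $x_k$ as the plan $\beta$ which that update stored for the sample $c$ nearest to $x_k$. Since $\alpha\cdot c\le\beta\cdot c$, (3) gives

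$$(\alpha-\beta)\cdot x_k\le(\alpha-\beta)\cdot(x_k-c)\le D\,d(x_k). \tag{7}$$

Hence $J_{k+1}-J_k\le\gamma^kD\,E[d(x_k)]$, and summing over $k$,

$$J_t-J_0\le D\sum_{k<t}\gamma^k\,E[d(x_k)]. \tag{8}$$

Finally, $x_k$ is reached from $b$ in $k$ transitions, so $\rho(x_k)\ge\gamma^k\rho(b)$. Thus $\rho^p(b)\,d(x_k)\le\gamma^{-pk}\delta_p(\mathcal B)$. Multiplying (8) by $\rho^p(b)$ and summing the geometric series in $\gamma^{1-p}$ gives (5). $\square$

Theorem 3 of Smith and Simmons has the denominator $(1-\gamma^{1-p})^2$. Because $1-\gamma\ge1-\gamma^{1-p}$, Theorem 1 implies their bound, with a strictly smaller constant when $p>0$. The case $p=0$ is the bound of Pineau et al.

### 3.2 IMPLICATIONS FOR POLICIES AND SAMPLING

Let $V^*=\max_aQ_a^{V^*}$ be the optimal infinite-horizon value function, and let $\pi^*$ be a deterministic optimal policy. The *regret* of a policy is $V^*(b_0)$ minus its expected return from $b_0$. Smith and Simmons pass from value error to regret through their Theorem 2, whose proof again uses contraction. With the weight oriented as in (4), this result also follows from a telescoping sum.

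**Theorem 2.** *Suppose $\rho^p\,|V^*-\hat V|\le\epsilon$ on $\bar\Delta$. A policy that always chooses an action maximizing $Q_a^{\hat V}$ has regret at most $2\gamma^{1-p}\epsilon/(1-\gamma^{1-p})$.*

*Proof.* Let $x_k$ and $a_k$ be the policy's beliefs and actions, starting from $b_0$. Every successor of $x_k$ has $\rho\ge\gamma^{k+1}$. So for every action $a$, the values $Q_a^{V^*}(x_k)$ and $Q_a^{\hat V}(x_k)$ differ by at most $\gamma^{1-p(k+1)}\epsilon$. As $a_k$ maximizes the latter,

$$V^*(x_k)-Q_{a_k}^{V^*}(x_k)\le2\gamma^{1-p(k+1)}\epsilon. \tag{9}$$

Multiply by $\gamma^k$, take expectations and sum over $k\ge0$. Since $V^*$ is bounded, the left side telescopes to the regret. The right side sums to the stated bound. $\square$

The functions $V^*$ and $V_t$ are optimal values of $t$-step problems that differ only in their terminal payment, so $|V^*-V_t|\le\gamma^t\|V^*-v_0\|_\infty$. Theorem 2 therefore applies to $\hat V=V_t^{\mathcal B}$, with $\epsilon$ equal to this quantity plus the right side of (5).

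Smith and Simmons also wanted an analysis in which unlikely beliefs count for less, and reported that their arguments did not extend to this setting. Our proof keeps the transition probabilities until its last step, so it provides such a bound. Define the *discounted occupancy* under $\pi^*$ by $\mu(x)=\sum_{k\ge0}\gamma^k\Pr(x_k=x\mid b_0,\pi^*)$.

**Corollary 1.** *Executing the member of $\Gamma_t$ that is best at $b_0$, and acting arbitrarily after step $t$, has regret at most*

$$D\sum_{x\in\bar\Delta}\mu(x)\,d(x)+\gamma^tD\;\le\;\frac{D\,\delta_p(\mathcal B)}{1-\gamma^{1-p}}+\gamma^tD. \tag{10}$$

*Proof.* The derivation of (8) does not use the optimality of $\pi$. Apply it at $b_0$ to the first $t$ steps of $\pi^*$. The terminal payments cancel, so the expected reward lost during those steps is at most $D\sum_x\mu(x)d(x)$. The later steps lose at most $\gamma^tD$. The second bound follows from $d(x_k)\le\gamma^{-pk}\delta_p(\mathcal B)$. $\square$

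It thus suffices for the samples to be close, on average, to the beliefs that an optimal policy visits. Since $\mu$ is unknown in advance, this describes a good sample set without saying how to find one.

Several earlier results point the same way. A suitable cover of the optimally reachable beliefs is enough for approximate planning [Hsu et al., 2007]. Depth-dependent spacing has been analyzed for an online planner [Grover and Dimitrakakis, 2021]. The advantage of executing a non-stationary plan, which here avoids the extra horizon factor of Theorem 2, is known for approximate value iteration in MDPs [Scherrer and Lesner, 2012].

## 4 LIMITS OF THE BOUND

Two examples show that neither the direction of the weight nor the constant in Theorem 1 is an artifact of the proof. In both, $v_0=R_{\min}=0$ and $R_{\max}=1$, and we identify a state with the belief concentrated on it.

### 4.1 THE DIRECTION OF THE WEIGHT

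Read literally, with the definitions in their equations (5) and (6), Theorem 3 of [Smith and Simmons, 2005] asserts that

$$\frac{|V_t(b)-V_t^{\mathcal B}(b)|}{\rho^p(b)}\le\frac{(R_{\max}-R_{\min})\,\tilde\delta_p}{(1-\gamma^{1-p})^2}\quad\text{for all } b\in\bar\Delta,\qquad \tilde\delta_p=\sup_{x\in\bar\Delta}\frac{d(x)}{\rho^p(x)}. \tag{11}$$

A small $\tilde\delta_p$ requires *denser* sampling at deep beliefs, contrary to the surrounding text. We regard the inversion as a misprint and claim no priority for correcting it. A correction is necessary, however.

**Proposition 1.** *For every $0<\gamma<1$ and $0<p<1$, statement (11) fails for some POMDP with $b_0\in\mathcal B\subseteq\bar\Delta$.*

*Proof.* Take states $0,\dots,n,u$, actions $a$ and $g$, one observation, and initial state $0$. Action $a$ moves $i$ to $i+1$ for $i<n$. Every other transition leads to $u$. Set $R(i,a)=R(u,g)=1$ for $0\le i\le n$, and let all other rewards be zero.

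Let $\mathcal B=\{0,\dots,n\}$. The only unsampled reachable belief is $u$, and $\rho(u)=\gamma$. So $\tilde\delta_p=2\gamma^{-p}$, and the right side of (11) does not depend on $n$.

The first update stores only the plan "take $a$", which earns nothing at $u$. Hence $V_2^{\mathcal B}(n)=1$, whereas $V_2(n)=1+\gamma$. Since $\rho(n)=\gamma^n$, the left side of (11) at $b=n$, $t=2$ is $\gamma^{1-pn}$. This is unbounded in $n$. $\square$

The step that fails in the original proof is its inequality (10). That step needs $\rho(b)\ge\gamma\rho(b')$ for each transition from $b$ to $b'$, while the definition of $\rho$ supplies only $\rho(b')\ge\gamma\rho(b)$.

Whenever the needed condition does hold, our proof gives the printed statement too. In that case $d(x_k)\le\tilde\delta_p\,\gamma^{-pk}\rho^p(b)$, and substituting into (8) yields (11). At $b=b_0$, statement (11) follows from (8) with no extra condition, because $d(x_k)\le\tilde\delta_p$.

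### 4.2 THE CONSTANT

**Proposition 2.** *For every $0<\gamma<1$ and $0\le p<1$, Theorem 1 becomes false if $1/((1-\gamma)(1-\gamma^{1-p}))$ is replaced by a smaller constant. This holds even with $\mathcal B\subseteq\bar\Delta$.*

*Proof.* Fix $n$, and choose $\epsilon>0$ so that $\epsilon_k=\epsilon\gamma^{-pk}<1/2$ for $0\le k\le n$. Take states $m_0,\dots,m_n,u,v,h,\ell$ and actions $a,g$. Define

$$b_k=(1-2\epsilon_k)m_k+2\epsilon_ku,\qquad c_k=(1-2\epsilon_k)m_k+\epsilon_ku+\epsilon_kv .$$

The initial belief is $b_0$, and the model is as follows.

- From $m_k$ with $k<n$, the next state is drawn from $b_{k+1}$ and the observation is blank.
- From $m_n$, a uniformly random $j\in\{0,\dots,n\}$ is observed and the next state is drawn from $c_j$.
- From $u$, action $g$ leads to $h$ and action $a$ to $\ell$. From $v$ the roles of the actions are reversed.
- The states $h$ and $\ell$ are absorbing and observed. A step earns $1$ if it ends in $h$, and $0$ otherwise.

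The reachable beliefs are the $b_k$, the $c_k$, $h$ and $\ell$. Let $\mathcal B=\{c_0,\dots,c_n,h,\ell\}$. Since $\rho(b_k)=\gamma^k$ and $\|b_k-c_k\|_1=2\epsilon_k$, we have $0<\delta_p(\mathcal B)\le2\epsilon$.

Every sample gives $u$ and $v$ equal mass, so the two actions tie in every update. Break ties in favor of $a$. The only stored plan is then "always $a$". Comparing it with "always $g$" gives

$$V_t(b_0)-V_t^{\mathcal B}(b_0)\ge\sum_{k<t}\gamma^k\bigl(\Pr(s_k=u)-\Pr(s_k=v)\bigr)\frac{1-\gamma^{t-k}}{1-\gamma}.$$

Here $s_k$ is the state at time $k$, and the two probabilities do not depend on the actions. Their difference is never negative, and for $k\le n$ it equals $2\epsilon_k\prod_{j<k}(1-2\epsilon_j)$. Therefore

$$\liminf_{t\to\infty}\frac{V_t(b_0)-V_t^{\mathcal B}(b_0)}{\delta_p(\mathcal B)}\ge\frac1{1-\gamma}\sum_{k=0}^n\gamma^{(1-p)k}\prod_{j<k}(1-2\epsilon_j).$$

Let $\epsilon\to0$ and then $n\to\infty$. $\square$

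## 5 CONCLUSION

The discounted reachability bound follows from comparing plans that hand control to the algorithm at consecutive times. The comparison bounds the error by the discounted distance from an optimal trajectory to the sample set, and reachability enters only when that sum is estimated. This gives the optimal constant, and stopping one step earlier gives a bound in terms of discounted occupancy. Our analysis assumes a fixed sample set. A natural next step is to use (10) to guide algorithms that grow the set as they run.
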